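# Auditing the Regret of an Arbitrary Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Algorithmic Information Ratio (AIR) of Xu and Zeevi bounds the regret of an arbitrary algorithm by a quantity computed from its transcript. We study the converse: if an algorithm has small regret in every environment, must its transcript show this? We define the *price of auditing* as the smallest regret level that one sound test can certify for all algorithms whose regret has exponential tails at scale $R$. We characterize this price, up to logarithmic factors, for every compact convex model class with finitely many decisions and observations. For $K$-armed Bernoulli bandits it is $\Theta(\min\{T,\sqrt{RT\log K}\})$. Thus regret $\sqrt T$ can in general be certified only as $T^{3/4}$, and no variant of the AIR bound improves this exponent. For non-degenerate polyhedral classes with observed rewards we prove a dichotomy: the price is $\tilde O(\sqrt{RT})$ if certain optimistic envelopes are affine, and $\Theta(T)$ otherwise. The second case includes simple Lipschitz, linear and convex bandits.

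## 1 Introduction

### 1.1 Background

A regret guarantee is usually proved by reading an algorithm's code. A regulator, or the user of a proprietary system, may have only its *transcript*: the decision probabilities $p_t$, the sampled decisions $\pi_t$, and the observations $o_t$. Under partial feedback, the transcript does not reveal what the other decisions would have earned.

Xu and Zeevi [16] give a general regret bound that uses only this information. Their Algorithm 1 runs beside an arbitrary learner, generates "algorithmic beliefs" $\nu_t$ by maximizing AIR, and updates reference probabilities $q_t$ by Bayes' rule. Their Theorem 3.1 bounds the learner's expected regret by the expectation of

$$U_{\mathrm{AIR}}=\frac{\log|\Pi|}{\eta}+\sum_{t=1}^T \mathrm{AIR}_{q_t,\eta}(p_t,\nu_t).\tag{1}$$

They use (1) to design algorithms that make it small. But (1) is valid for every algorithm, so it can also be read as a certificate issued by an outside auditor. A useful auditor should recognize good algorithms that were designed on other principles. This leads to the question of this paper:

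*Is there one sound test on transcripts that every low-regret algorithm passes, and how small a regret can it certify?*

### 1.2 Contributions

**A general characterization.** We introduce the *audit modulus*. It compares the risk seen by someone who knows each round's model with the risk seen by someone who knows only the average model. It determines the price of auditing up to logarithmic factors (Theorem 3.1).

**The exact order for multi-armed bandits (MAB).** The price is $\Theta(\min\{T,\sqrt{RT\log K}\})$ (Theorems 4.1 and 4.2). The optimal audit is explicit. It neither modifies the algorithm nor assumes a minimum exploration probability. A lower bound of order $\sqrt{RT}$ also holds for every nonnegative certificate that is valid in expectation, including (1).

**A dichotomy for structured bandits.** For polyhedral classes with observed rewards, a geometric condition decides whether the price is $\tilde O(\sqrt{RT})$ or linear (Theorem 6.2). The table shows the results for a fixed number of decisions, ignoring logarithms.

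| Problem | Achievable regret | Level certifiable for all such algorithms |
|---|---|---|
| Full information | $T^{1/2}$ | $T^{1/2}$ |
| Bernoulli MAB | $T^{1/2}$ | $T^{3/4}$ |
| Two arms whose means differ by at most $1/2$ | $T^{1/2}$ | $T$ |

**A correction.** We also show that Simplified APS, the closed-form bandit algorithm of [16], has linear worst-case regret as stated there (Proposition 4.4).

### 1.3 Related literature

AIR builds on exploration by optimization [10] and the decision-estimation coefficient [3, 4]. This line of work, including the recent indexed AIR identities of Xu [15], studies the regret of a well-designed algorithm. Here the algorithm is given and unknown.

The closest work is that of Hartline, Long and Zhang [5], who propose auditing the regret of pricing algorithms from their logs. They show that good algorithms can be augmented so as to pass. Hartline, Wang and Zhang [6] remove a full-support requirement by testing the largest calibrated regret compatible with the data. Our envelopes extend this pessimistic completion to general classes, and the same construction appears in Rustichini's work on partial monitoring [13]. To our knowledge, earlier work neither requires that every unmodified low-regret algorithm pass nor determines the resulting rate. Judging a method by its outputs alone is also the idea of Dawid's prequential principle [2].

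Several tools are borrowed. Lemma 5.1 is the convex testing argument of Juditsky and Nemirovski [8]. Algorithm 1 uses the implicit-exploration estimator of [9, 11]. Proposition 3.3 uses a value function as a certificate, as in [12].

## 2 Preliminaries and definition of the audit modulus

### 2.1 Problem formulation

We use the adversarial protocol of [16]. The decision space $\Pi$ has $K\ge2$ elements, the observation space $\mathcal O$ is finite, and $T\ge3$. A model $M$ specifies a law $M(a)$ on $\mathcal O$ and a mean reward $f_M(a)\in[0,1]$ for every $a\in\Pi$. The class $\mathcal M$ is compact and convex, with mixtures acting on both laws and mean rewards.

An *algorithm* maps each history $(\pi_s,o_s)_{s<t}$ to a distribution $p_t$ on $\Pi$. An *environment* maps each history to a model $M_t\in\mathcal M$. Then $\pi_t\sim p_t$ and $o_t\sim M_t(\pi_t)$. The transcript is $(p_t,\pi_t,o_t)_{t\le T}$.

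We write $P_{p,M}$ and $\mathbb E_{p,M}$ for the law and expectation of one round, and set $f_M(p)=\sum_ap(a)f_M(a)$. The regret against $\pi$ is

$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\Delta(\pi;p_t,M_t),\qquad \Delta(\pi;p,M)=f_M(\pi)-f_M(p),$$

and $\mathrm{Reg}_t(\pi)$ denotes the partial sum. The frequentist regret of [16] is $\max_\pi\mathbb E\,\mathrm{Reg}(\pi)$. The letters $c,C$ denote positive absolute constants, except in Section 6 and Appendix C.

### 2.2 Safe algorithms and audits

**Definition 2.1 (Safe algorithm).** An algorithm is *$R$-safe* if $\mathbb E\,e^{\mathrm{Reg}(\pi)/R}\le e$ for every environment and every $\pi$.

An $R$-safe algorithm has expected regret at most $R$, and $\mathbb P(\mathrm{Reg}(\pi)>R(1+x))\le e^{-x}$.

**Definition 2.2 (Audit and price).** An *audit of level $u$* assigns an acceptance probability $A\in[0,1]$ to each transcript so that

$$\mathbb E\big[A\,e^{\mathrm{Reg}(\pi)/u}\big]\le e\quad\text{for every algorithm, environment and }\pi .$$

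An algorithm *passes* if $\mathbb EA\ge3/4$ in every environment. We define $\mathsf{Price}(R)$ as the infimum of the levels of audits that all $R$-safe algorithms pass.

Whatever the algorithm, the probability that it is accepted while $\mathrm{Reg}(\pi)>u(1+x)$ is at most $e^{-x}$. Accepting everything is an audit of level $T$. By Jensen's inequality, for $b\ge1$ and $A\in[0,1]$,

$$\mathbb E[Ae^{X/w}]\le e^b\quad\Longrightarrow\quad\mathbb E[Ae^{X/(bw)}]\le e.\tag{2}$$

In particular, both definitions persist when the scale is increased.

Throughout, $R_0\ge\sqrt T$ is a number such that an $R_0$-safe algorithm exists for every horizon up to $T$. We say *rewards are observed* if $f_M(a)=\mathbb E_{o\sim M(a)}r(a,o)$ for a known function $r$ with values in $[0,1]$. In that case we may take $R_0=C\sqrt{KT\log K}$ (Lemma D.4).

### 2.3 Audit modulus

Let $D_p(M,M')=\sum_x\big(\sqrt{P_{p,M}(x)}-\sqrt{P_{p,M'}(x)}\big)^2$. For $w>0$ define the *local risk*

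$$\rho_w(\pi;p,M)=\max_{M'\in\mathcal M}\big\{\Delta(\pi;p,M')-w\,D_p(M,M')\big\}.$$

It measures how much regret a model can hide while resembling $M$. We have $\Delta(\pi;p,M)\le\rho_w\le1$. Also, $\rho_w$ is continuous in $(w,M)$ and nonincreasing in $w$. It is concave in $M$ because $D_p$ is jointly convex.

**Definition 2.3 (Audit modulus).** A *scenario* $\sigma$ is a finitely supported joint law of a pair $(p,M)$. Put $\bar M_p=\mathbb E_\sigma[M\mid p]$. The *informed risk* and the *blind risk* of $\sigma$ are

$$I_w(\sigma)=T\max_\pi\mathbb E_\sigma\,\rho_w(\pi;p,M),\qquad B_w(\sigma)=T\max_\pi\mathbb E_\sigma\,\rho_w(\pi;p,\bar M_p).$$

The audit modulus is

$$\omega(R)=\min\big\{w\ge R:\ B_w(\sigma)\le w\text{ for every }\sigma\text{ with }I_R(\sigma)\le R\big\}.$$

**Example 2.4 (Full information).** Suppose each observation contains an unbiased $[0,1]$-valued reward for every decision. Then $|\Delta(\pi;p,M')-\Delta(\pi;p,M)|\le2\sqrt{D_p(M,M')}$, so $\rho_w\le\Delta+1/w$. Since $\Delta$ is affine in $M$, we get $B_w\le I_R+T/w$ and $\omega(R)\le R+\sqrt T$.

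### 2.4 Relation to AIR

Let $\rho^{\mathrm{KL}}_w$ be the local risk with $\mathrm{KL}(P_{p,M'},P_{p,M})$ in place of $D_p$. Then

$$\sup_\nu\mathrm{AIR}_{q,\eta}(p,\nu)=\sup_{M\in\mathcal M}\frac1\eta\log\sum_\pi q(\pi)\exp\big(\eta\,\rho^{\mathrm{KL}}_{1/\eta}(\pi;p,M)\big).$$

To see this, summarize $\nu$ by its marginal $\alpha$ on $\Pi$ and its conditional mean models $M_\pi$. The information gain equals $\min_M\sum_\pi\alpha(\pi)\mathrm{KL}(P_{p,M_\pi},P_{p,M})$. Maximizing over the $M_\pi$ and then over $\alpha$ gives the formula.

Thus AIR evaluates local risk at the *worst* model. We will see that safety is governed by the *actual* model, and the best audit by the *average* model given $p$.

## 3 Audits

### 3.1 A generic characterization of the price

Given $R$, write

$$R_1=9R\log(16K)\log T,\qquad R_2=(7+\log 4K)\,R .$$

**Theorem 3.1 (Price of auditing).** For every $R\ge R_0$,

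$$\mathsf{Price}(R)\le(2+\log 8K)\,\omega(R_1)\qquad\text{and}\qquad\mathsf{Price}(R_2)\ge\frac{\omega(R)-5R}{72\log T}.$$

The two bounds differ by logarithms of $K$ and $T$ and an additive term of order $R$. Neither contains an estimation complexity of $\mathcal M$.

The audit in the upper bound adds up one-round tests. Call $g:\Pi\times\mathcal O\to\mathbb R$ a *$w$-valid test for $(\pi,p)$* if

$$\mathbb E_{p,M}\exp\big((\Delta(\pi;p,M)-g)/w\big)\le1\quad\text{for all }M\in\mathcal M.$$

Suppose $g_t$ is chosen before round $t$ and is $w$-valid for $(\pi,p_t)$. Then, in every environment,

$$\exp\Big(\frac1w\Big(\mathrm{Reg}_t(\pi)-\sum_{s\le t}g_s(\pi_s,o_s)\Big)\Big)\ \text{ is a supermartingale.}\tag{3}$$

### 3.2 Two ways to avoid the price

The price is small if good algorithms need only be accepted in a short list of environments, such as the stationary environments of a finite set of models. The audit remains sound in all environments.

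**Proposition 3.2 (Few environments).** Let $R\ge1$. For any $N$ environments, there is an audit of level $R_1(2+\log(8KN))$ that accepts every $R$-safe algorithm with probability at least $3/4$ in each of them.

The price disappears if the algorithm may add an explanation to its transcript.

**Proposition 3.3 (Disclosure).** Suppose that before each round the algorithm announces a test $g_t^\pi$ for each $\pi$. Accept if all these tests are $R$-valid and $\sum_tg_t^\pi(\pi_t,o_t)\le R$ for every $\pi$. This rule has level $R$. Every $R$-safe algorithm has announcements that are always accepted, with no change to its decisions.

## 4 Application to Bernoulli MAB

Here $\Pi=[K]$, $o_t\sim\mathrm{Bern}(f_{M_t}(\pi_t))$, and every mean vector in $[0,1]^K$ is allowed.

### 4.1 An optimal audit

> **Algorithm 1: Audit for Bernoulli MAB**
>
> Input a level $u$, and set $\gamma=2/u$.
> 1. For each round, put $z_t=1-o_t$ and $\hat\ell_t(i)=\dfrac{z_t\mathbf 1\{\pi_t=i\}}{p_t(i)+\gamma}$.
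> 2. Accept if and only if $\sum_{t=1}^T\big(z_t-\hat\ell_t(i)\big)\le u/2$ for every arm $i$.

**Theorem 4.1 (Guarantee of Algorithm 1).** Let $R\ge1$, $\delta\in(0,1)$, $y=\log(4K/\delta)$ and $u=12(\sqrt{RTy}+Ry)$. Algorithm 1 is an audit of level $u$. It accepts every $R$-safe algorithm with probability at least $1-\delta$ in every environment.

**Theorem 4.2 (Price for Bernoulli MAB).** For $C\sqrt{KT\log K}\le R\le T$,

$$c\min\{T,\sqrt{RT\log K}\}\le\mathsf{Price}(R)\le C\min\{T,\sqrt{RT\log K}\}.$$

The lower bound has a simple source. An algorithm holds a private forecast of the rewards and checks each side arm with probability about $1/R$. It switches to a standard algorithm at the first wrong forecast. This is $R$-safe, because hidden rewards are quickly noticed.

Now suppose the forecast is correct but looks like a sequence of coin flips. The auditor has only about $T/R$ noisy samples of each side arm. Its uncertainty about that arm's total reward is therefore of order $\sqrt{RT}$.

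### 4.2 Consequences for AIR and Simplified APS

The lower bound does not depend on requiring exponential tails from the auditor.

**Proposition 4.3 (Certificates valid in expectation).** Let $U\ge0$ be a function of the transcript with $\mathbb EU\ge\mathbb E\,\mathrm{Reg}(\pi)$ for all algorithms, environments and $\pi$. For $R$ as in Theorem 4.2, there are an $R$-safe algorithm and an environment for which the regret is identically zero but $\mathbb EU\ge\sqrt{RT}/150$.

This covers (1) for every $\eta$, and also its Bregman variants. These certificates are nonnegative, because a belief with marginal $q_t$ and a single constant-reward model has AIR equal to zero.

An audit does not rely on the analysis of the audited algorithm. The next result shows that this can matter.

**Proposition 4.4 (Simplified APS has linear regret).** Let $K=2$, $\eta>0$ and $n=\lceil(4/\eta)\log T\rceil\le T$. On some deterministic reward sequence, Algorithm 4 of [16] has expected regret at least $(T-3n)/2-2$.

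For the prescribed $\eta\asymp T^{-1/2}$ this is $T/2-o(T)$, contrary to Theorem 4.1 in the arXiv version of [16]. The proof there loses a factor $1/\eta$ in passing from Lemma B.2 to Lemma B.1. The example does not concern exact APS or the reported experiments, which add forced exploration. Its mechanism resembles the premature commitment studied by Chung et al. [1].

## 5 Key intuition and underlying theory

Theorem 3.1 rests on three lemmas, which are proved in Appendix A.

### 5.1 Safety is governed by informed risk

Define the *cost* of a test under $M$ by $c_w(g;p,M)=w\log\mathbb E_{p,M}e^{g/w}$. Someone who correctly guesses the model can certify a round at a cost equal to the local risk.

**Lemma 5.1 (Tests from local risk).** For all $\pi,p,M,w$ and $\varepsilon>0$, there is a $w$-valid test $g$ for $(\pi,p)$ with $c_w(g;p,M)\le\rho_w(\pi;p,M)+\varepsilon$.

Conversely, a safe algorithm cannot accumulate much local risk. If it did, an adversary could substitute the maximizing models and inflict large regret too often.

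**Lemma 5.2 (Safety bounds informed risk).** Let $R\ge1$. For an $R$-safe algorithm in any environment, with probability at least $7/8$,

$$\sum_{t=1}^T\rho_{R_1}(\pi;p_t,M_t)<R_1\quad\text{for all }\pi .$$

### 5.2 Auditing is governed by blind risk

An algorithm can carry a script of pairs $(p_t,M_t)$ drawn from a scenario, and use Lemma 5.1 to check that following the script remains safe. The auditor does not see the models in the script. To the auditor, the observations appear to come from $\bar M_{p_t}$.

**Lemma 5.3 (Audits bound blind risk).** Let $R\ge R_0$ and $I_R(\sigma)\le R$. If all $R_2$-safe algorithms pass some audit of level $u$, then

$$B_w(\sigma)\le11u+5\sqrt T\quad\text{for all }w\ge72u\log T .$$

This gives the lower bound in Theorem 3.1. For the upper bound, Lemma 5.2 confines the empirical law of $(p_t,M_t)$ to a convex set of scenarios. A minimax argument then produces tests, depending only on $\pi$ and $p_t$, that work for this whole set.

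## 6 Application to structured bandits

In this section $\mathcal M$ is a polytope and rewards are observed. Constants may depend on $\mathcal M$, but not on $R$ or $T$. Every such class admits an $O(\sqrt T)$-safe algorithm.

**Definition 6.1 (Optimistic envelope).** For nonempty $S\subseteq\Pi$ and $\pi\in\Pi$, let

$$F_S^\pi(M)=\max\{f_{M'}(\pi):M'\in\mathcal M,\ M'(a)=M(a)\text{ for all }a\in S\}.$$

This is the largest reward of $\pi$ consistent with exact knowledge of the decisions in $S$. It is always concave in $M$.

**Theorem 6.2 (Dichotomy).** Let $C\sqrt T\le R\le T$.

1. If every envelope is affine on $\mathcal M$, then $\mathsf{Price}(R)\le C\sqrt{RT\log T}$.
2. If some envelope is not affine, and every decision is the unique optimum of some model, then $\mathsf{Price}(R)\ge cT$.

Under the non-degeneracy condition in part 2, at $R\asymp\sqrt T$ no exponent strictly between $3/4$ and $1$ occurs.

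**Affine examples.** For feedback graphs with self-loops and for semi-bandits, with unrestricted binary rewards, the envelope replaces each unobserved coordinate by $1$. For posted prices with arbitrary nonincreasing demand, it uses the demand at the largest price in $S$ not exceeding $\pi$, or $1$ if there is none. Part 1 applies in these cases.

**Non-affine examples.** Part 2 applies to the following Bernoulli classes.

- *Lipschitz bandits.* For two arms with $|f(1)-f(2)|\le1/2$, we have $F_{\{1\}}^2=\min\{1,f(1)+1/2\}$.
- *Linear bandits.* For actions $e_1,e_2$ with means $(1+\theta^\top a)/2$ and $\|\theta\|_1\le1$, we have $F_{\{e_1\}}^{e_2}=1-|\theta_1|/2$.
- *Bandit convex optimization.* For concave rewards on $\{0,\dots,n\}$ with $n\ge2$, we have $F^0_{\{1\}}=\min\{1,\frac n{n-1}f(1)\}$.

The first example is a subclass of the two-armed bandit. Adding structure can therefore raise the price of auditing, because it makes more algorithms safe.

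## 7 Conclusion and future directions

Bounds such as (1) apply to every algorithm, but they cannot be tight for every algorithm. The unavoidable loss is the gap between informed and blind risk. It is polynomial for multi-armed bandits, and it makes certification vacuous for several basic structured problems. Disclosure by the algorithm removes it.

Several questions remain open. First, Theorem 3.1 has logarithmic slack, and we do not give an efficient implementation of its audit. Second, our positive results require exponential regret tails, so they do not cover algorithms that are good only in expectation. Third, we do not classify the affine classes whose price is below $\sqrt{RT}$. Finally, it would be useful to know how much an algorithm must disclose to obtain a certificate of a given level.

## Appendix A: Proofs for the general theory

### A.1 Proof of Lemma 5.1

The function

$$\Phi(g,M')=\Delta(\pi;p,M')+w\log\mathbb E_{p,M'}e^{-g/w}+w\log\mathbb E_{p,M}e^{g/w}$$

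is continuous, convex in $g$, and concave in $M'$. For fixed $M'$, take $g=\frac w2\log\frac{P_{p,M'}+\kappa}{P_{p,M}+\kappa}$ and let $\kappa\downarrow0$. Both expectations tend to $1-D_p(M,M')/2$. Hence

$$\inf_g\Phi(g,M')\le\Delta(\pi;p,M')-wD_p(M,M').$$

By Lemma D.1, some $g$ satisfies $\max_{M'}\Phi(g,M')\le\rho_w(\pi;p,M)+\varepsilon$. Adding a constant to $g$ leaves $\Phi$ unchanged. Choose the constant so that the sum of the first two terms has maximum $0$ over $M'$. Then $g$ is valid, and its cost equals $\max_{M'}\Phi(g,M')$. ∎

### A.2 A change-of-measure inequality

**Lemma A.1.** Let $M''=(1-\frac1T)M'+\frac1TM$, $X=P_{p,M''}/P_{p,M}$ and $s=1/\log T$. Then

$$\Delta(\pi;p,M'')\ge\Delta(\pi;p,M')-\frac2T,\qquad \mathbb E_{p,M}X^{-s}\le1+9D_p(M,M').$$

*Proof.* The first claim holds because $\Delta$ is affine with values in $[-1,1]$.

For the second, let $h_s(x)=x^{-s}-1+s(x-1)$. We claim that $h_s(x)\le9(\sqrt x-1)^2$ for $x\ge1/T$. Since $h_s$ is convex in $s$, $h_0=0$ and $s\le1$, we have $h_s(x)\le h_1(x)=(\sqrt x-1)^2(1+x^{-1/2})^2$. This settles $x\ge1/4$. For $1/T\le x<1/4$, we have $h_s(x)\le e-1<9/4$, which suffices.

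Let $m$ be the mass of $P_{p,M''}$ outside the support of $P_{p,M}$. Then $\mathbb EX=1-m$ and $\mathbb E(\sqrt X-1)^2=D_p(M,M'')-m$. As $X\ge1/T$, the claim gives

$$\mathbb EX^{-s}\le1+sm+9\big(D_p(M,M'')-m\big)\le1+9D_p(M,M'').$$

Finally, $D_p(M,M'')\le D_p(M,M')$ by convexity. ∎

### A.3 Proof of Lemma 5.2

Fix $\pi$. At every history, let $M_t'$ attain $\rho_{R_1}(\pi;p_t,M_t)$. Put $d_t=D_{p_t}(M_t,M_t')$ and form $M_t''$ as in Lemma A.1. The models $M_t''$ define an environment. Let $L$ be its likelihood ratio with respect to the actual environment, and let $Y=\sum_t\Delta(\pi;p_t,M_t'')$.

Safety in the new environment and Lemma A.1 give, respectively,

$$\mathbb E\big[Le^{Y/R}\big]\le e,\qquad\mathbb E\big[L^{-s}e^{-9\sum_td_t}\big]\le1 .$$

Put $y=\log(16K)$. By Markov's inequality, with probability at least $1-1/(8K)$,

$$\log L+Y/R\le1+y,\qquad-\log L\le\Big(9\sum_td_t+y\Big)\log T.$$

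On this event,

$$\sum_t\Delta(\pi;p_t,M'_t)-9R\log T\sum_td_t\le2+R(1+y+y\log T)<R_1.$$

The left side is at least $\sum_t\rho_{R_1}(\pi;p_t,M_t)$, because $R_1\ge9R\log T$. A union bound over $\pi$ finishes the proof. ∎

### A.4 Proof of Lemma 5.3

**A family of safe algorithms.** For each $\pi$ and each $(p,M)$ in the support of $\sigma$, fix an $R$-valid test $g^\pi_{p,M}$ of cost at most $\rho_R(\pi;p,M)+1/T$. A *script* is a sequence $(p_t,M_t)_{t\le T}$ from this support.

The algorithm of a script plays $p_t$ and tracks $S_t(\pi)=\sum_{j\le t}g^\pi_{p_j,M_j}(\pi_j,o_j)$. Put $b=3+\log4K$. Let $\tau$ be the first round in which some $S_t(\pi)$ exceeds $bR$, or $T$ if there is none. After round $\tau$, the algorithm runs an $R_0$-safe algorithm.

Consider any environment, and put $Z=\max_{0\le t\le\tau}(\mathrm{Reg}_t(\pi)-S_t(\pi))/R$. By (3) and Lemma D.2, $\mathbb P(Z>x)\le e^{-x}$, so $\mathbb Ee^{Z/2}\le2$. Also,

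$$\mathrm{Reg}_\tau(\pi)\le\mathrm{Reg}_{\tau-1}(\pi)+1\le R(b+Z)+1.$$

The rounds after $\tau$ contribute a conditional factor of at most $e^{1/2}$ to $\mathbb Ee^{\mathrm{Reg}(\pi)/(2R)}$. This expectation is therefore at most $2e^{b/2+1}\le e^{b/2+2}$. By (2), every script gives an $R_2$-safe algorithm.

**What the auditor sees.** Draw the script i.i.d. from $\sigma$, and let the environment play its models. First consider the run with switching disabled. Hoeffding's lemma, $I_R(\sigma)\le R$ and $R\ge\sqrt T$ give

$$\mathbb E\,e^{g^\pi_{p,M}/R}\le\mathbb E_\sigma e^{(\rho_R+1/T)/R}\le\exp\Big(\frac1T+\frac1{TR}+\frac1{2R^2}\Big)\le e^{3/T}.$$

By Lemma D.2, some $S_t(\pi)$ exceeds $bR$ with probability at most $Ke^{3-b}=1/4$. Outside this event, the runs with and without switching coincide.

Let $\bar{\mathbb E}$ denote expectation over the transcript without switching. Every scripted algorithm passes, so $\bar{\mathbb E}A\ge1/2$. Under this law the rounds are i.i.d., and given $p_t$ the pair $(\pi_t,o_t)$ has law $P_{p_t,\bar M_{p_t}}$.

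**A competing explanation.** Fix $\pi$ and $w\ge72u\log T$. Let $M'_p$ attain $\rho_w(\pi;p,\bar M_p)$, and form $M''_p$ from $M'_p$ and $\bar M_p$ as in Lemma A.1. Put $d=\mathbb E_\sigma D_p(\bar M_p,M_p')$ and $Y=\sum_t\Delta(\pi;p_t,M''_{p_t})$. Let $L$ be the likelihood ratio of $(M''_{p_t})$ with respect to $(\bar M_{p_t})$.

Apply the audit inequality to the algorithm that plays a fixed list $(p_t)$ in the environment $(M''_{p_t})$. Averaging over lists gives

$$\bar{\mathbb E}\big[ALe^{Y/u}\big]\le e.\tag{4}$$

By Lemma A.1 and Jensen's inequality, $\bar{\mathbb E}[-\log L]\le9Td\log T$. Moreover $\bar{\mathbb E}(\log L)^+\le\bar{\mathbb E}L\le1$. Markov's inequality applied to $(-\log L)^+$ now shows that $-\log L\le72Td\log T+8$ with probability at least $7/8$. By Chebyshev's inequality, $Y\ge\bar{\mathbb E}Y-\sqrt{8T}$ with probability at least $7/8$.

The integral of $A$ over the intersection of these events is at least $1/4$. Hence (4) yields

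$$\bar{\mathbb E}Y-72uTd\log T\le(9+\log4)u+\sqrt{8T}.$$

The left side is at least $T\,\mathbb E_\sigma\rho_w(\pi;p,\bar M_p)-2$. Maximizing over $\pi$ proves the lemma. ∎

### A.5 Proof of Theorem 3.1

For the lower bound, let $u>\mathsf{Price}(R_2)$ and apply Lemma 5.3 with $w=72u\log T+5R$. It gives $B_w(\sigma)\le w$ whenever $I_R(\sigma)\le R$, so $\omega(R)\le w$.

For the upper bound, put $w=\omega(R_1)$ and fix a comparator $\pi^\circ$.

**Separation.** Let $\mathcal C$ be the set of $(z,z_0)\in\mathbb R^\Pi\times\mathbb R$ for which some scenario satisfies

$$z_\pi\ge\mathbb E_\sigma\rho_{R_1}(\pi;p,M)\ \text{ for all }\pi,\qquad z_0\le\mathbb E_\sigma\rho_w(\pi^\circ;p,\bar M_p).$$

The first expectation is affine in $\sigma$. The second is concave in $\sigma$, because $\rho_w$ is concave in the model. So $\mathcal C$ is convex.

By the definition of $w$, the set $\mathcal C$ misses the open orthant $\{z_\pi<R_1/T\ \forall\pi,\ z_0>w/T\}$. There are therefore $\lambda_0,\lambda_\pi\ge0$, not all zero, such that

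$$\lambda_0(z_0-w/T)\le\sum_\pi\lambda_\pi(z_\pi-R_1/T)\quad\text{on }\mathcal C.$$

An $R$-safe algorithm exists. By Lemma 5.2, the empirical law of one of its runs gives a point of $\mathcal C$ with every $z_\pi<R_1/T$. Hence $\lambda_0>0$, and we normalize $\lambda_0=1$.

**Construction of the tests.** Put $h(p,M)=\sum_\pi\lambda_\pi\big(\rho_{R_1}(\pi;p,M)-R_1/T\big)$. For each fixed $p$ and each law $\mu$ on $\mathcal M$,

$$\rho_w(\pi^\circ;p,\mathbb E_\mu M)\le\mathbb E_\mu h(p,M)+w/T.\tag{5}$$

For finitely supported $\mu$ this is the separating inequality, and it extends to all $\mu$ by continuity.

Apply Lemma D.1 to $c_w(g;p,\mathbb E_\mu M)-\mathbb E_\mu h(p,M)$. Here $g$ ranges over the convex set of $w$-valid tests for $(\pi^\circ,p)$, and $\mu$ over the weakly compact set of laws on $\mathcal M$. By (5) and Lemma 5.1, the value is at most $w/T$. So there is a valid test $g_p^{\pi^\circ}$ with

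$$c_w(g_p^{\pi^\circ};p,M)\le h(p,M)+2w/T\quad\text{for all }M.\tag{6}$$

**The audit.** Let $G(\pi^\circ)=\sum_tg_{p_t}^{\pi^\circ}(\pi_t,o_t)$ and $b=2+\log8K$. Accept if $G(\pi^\circ)\le bw$ for every $\pi^\circ$. By (3), $\mathbb E[Ae^{\mathrm{Reg}(\pi^\circ)/w}]\le e^b$. By (2), the audit has level $bw$.

Now run an $R$-safe algorithm, and write $c_t=c_w(g^{\pi^\circ}_{p_t};p_t,M_t)$. By the definition of cost, $\mathbb E\exp((G(\pi^\circ)-\sum_tc_t)/w)=1$. Thus, with probability at least $7/8$, we have $G(\pi^\circ)\le\sum_tc_t+w\log8K$ for all $\pi^\circ$.

On the event of Lemma 5.2, $\sum_th(p_t,M_t)\le0$ for every $\pi^\circ$, so (6) gives $\sum_tc_t\le2w$. The audit therefore accepts with probability at least $3/4$. ∎

### A.6 Proofs of Propositions 3.2 and 3.3

*Proposition 3.2.* For the $j$-th listed environment, the auditor can compute its model $M_t^j$ from the history. For each $\pi$, it sums $R_1$-valid tests whose costs under $M_t^j$ are at most $\rho_{R_1}(\pi;p_t,M_t^j)+1/T$. It accepts if, for some $j$, all $K$ sums are at most $bR_1$, where $b=2+\log8K$.

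Summing (3) over $j$ gives $\mathbb E[Ae^{\mathrm{Reg}(\pi)/R_1}]\le Ne^b$, and (2) gives the stated level. In environment $j$, the costs total at most $2R_1$ on the event of Lemma 5.2. Acceptance follows as in Appendix A.5. ∎

*Proposition 3.3.* The level follows from (3). Given an $R$-safe algorithm and $\pi$, set $V_{T+1}=1$ and, for each history $\mathsf h$,

$$V_t(\mathsf h)=\max_Me^{\Delta(\pi;p_t,M)/R}\,\mathbb E_{x\sim P_{p_t,M}}V_{t+1}(\mathsf h,x).$$

The maximizers form an environment, so safety gives $V_1\le e$. The tests $g_t^\pi(x)=R\log\big(V_t(\mathsf h)/V_{t+1}(\mathsf h,x)\big)$ are $R$-valid. Their sum telescopes to $R\log V_1\le R$. ∎

## Appendix B: Proofs for Bernoulli MAB

### B.1 Proof of Theorem 4.1

Let $\ell_t=1-f_{M_t}$, so that $\mathrm{Reg}(i)=\sum_t(\langle p_t,\ell_t\rangle-\ell_t(i))$. Write $\mathbb E_{t-1}$ for expectation given the history before round $t$. Fix an arm $i$.

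**Level.** Put $X=\sum_t(\langle p_t,\ell_t\rangle-z_t)$ and $Y=\sum_t(\hat\ell_t(i)-\ell_t(i))$. On acceptance, $\mathrm{Reg}(i)\le u/2+X+Y$.

Hoeffding's lemma gives $\mathbb Ee^{\gamma X}\le e^{\gamma^2T/8}$. Since $e^{\gamma/(p+\gamma)}\le1+\gamma/p$ for $p>0$, we have $\mathbb E_{t-1}e^{\gamma\hat\ell_t(i)}\le1+\gamma\ell_t(i)$. Hence $\mathbb Ee^{\gamma Y}\le1$. By Cauchy–Schwarz,

$$\mathbb E[Ae^{\mathrm{Reg}(i)/u}]\le e^{1/2+T/(4u^2)}\le e.$$

**Acceptance.** Put $\lambda_t=R(p_t(i)+\gamma)$. Call round $t$ *thin* if $\lambda_t\le1/6$, and *thick* otherwise. Let $\mathcal N$ be the set of thin rounds with $\pi_t=i$ and $z_t=1$.

Consider the environment that multiplies $\ell_t(i)$ by $\lambda_t$ on thin rounds and changes nothing else. Its likelihood ratio with respect to the actual environment is at least $\prod_{t\in\mathcal N}\lambda_t$. Its regret against $i$ satisfies

$$\mathrm{Reg}'\ge\sum_t\langle p_t,\ell_t\rangle-\sum_{\rm thick}\ell_t(i)-\sum_{\rm thin}\big(2Rp_t(i)\ell_t(i)+R\gamma\big).\tag{7}$$

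Here we used $p_t(i)+\lambda_t\le2Rp_t(i)+R\gamma$. Each of the following fails with probability at most $e^{-y}$.

1. $\mathrm{Reg}'\le R(1+y)+R\sum_{t\in\mathcal N}\log(1/\lambda_t)$. This follows from safety in the modified environment and Markov's inequality.
2. $\sum_{\rm thin}p_t(i)\ell_t(i)\le2|\mathcal N|+2y$. This uses $\mathbb Ee^{-\xi}\le e^{-q/2}$ for $\xi\sim\mathrm{Bern}(q)$.
3. $\sum_{\rm thick}\big(\mathbb E_{t-1}\hat\ell_t(i)-\hat\ell_t(i)\big)\le\sqrt{12RTy}$. This uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\mathbb E_{t-1}\hat\ell_t(i)^2\le6R$ on thick rounds.
4. $\sum_t(z_t-\langle p_t,\ell_t\rangle)\le\sqrt{Ty/2}$, by the Azuma–Hoeffding inequality.

With probability at least $1-\delta$, all four hold for every arm. On thick rounds, $\ell_t(i)-\mathbb E_{t-1}\hat\ell_t(i)\le6R\gamma$. For $t\in\mathcal N$, since $4+\log x\le x$ when $x\ge6$,

$$R\big(4+\log(1/\lambda_t)\big)\le R/\lambda_t=\hat\ell_t(i).$$

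Combining these facts with (7) gives

$$\sum_t\big(z_t-\hat\ell_t(i)\big)\le R(1+5y)+6R\gamma T+5\sqrt{RTy}\le6Ry+6\sqrt{RTy}=u/2.\qquad∎$$

### B.2 Proof of Theorem 4.2

For the upper bound, use Theorem 4.1 with $\delta=1/4$ when $R\log(16K)\le T$, and accept everything otherwise.

For the lower bound, the assumed range ensures $R\ge4R_0$ and $R\ge4K$. Put $\varepsilon=4/R$. Let $p(i)=\varepsilon$ for $i\ge2$, and $p(1)=1-(K-1)\varepsilon\ge\varepsilon$.

**Safe algorithms.** Given $b\in\{0,1\}^T$, play $p$ up to the first round $\tau$ with $o_\tau\ne b_\tau$, and then run an $R_0$-safe algorithm. Set $\tau=T$ if there is no mismatch.

In any environment, let $d_t$ be the conditional probability of a mismatch in round $t\le\tau$. If $b_t=0$, then $\Delta(i;p,M_t)\le f_{M_t}(i)\le d_t/\varepsilon$. If $b_t=1$, then $\Delta(i;p,M_t)\le1-f_{M_t}(p)=d_t$. So $\mathrm{Reg}_\tau(i)\le1+RW/4$, where $W=\sum_{t<\tau}d_t$.

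The process $\mathbf 1\{\text{no mismatch up to }t\}\exp(\sum_{j\le t}d_j)$ is a supermartingale, since $(1-d)e^d\le1$. By Lemma D.2, $\mathbb P(W>x)\le e^{-x}$, and so $\mathbb Ee^{W/4}\le4/3$. Therefore

$$\mathbb Ee^{\mathrm{Reg}(i)/R}\le\tfrac43e^{(1+R_0)/R}\le\tfrac43e^{1/2}<e .$$

**What the auditor sees.** Draw $b$ uniformly, and let every arm pay $b_t$ in round $t$. The regret is zero and there is no mismatch. The transcript has the same law as that of the constant algorithm $p$ facing arms of mean $1/2$. Write $\bar{\mathbb E}$ for expectation under this law. If all $R$-safe algorithms pass an audit of level $u$, then $\bar{\mathbb E}A\ge3/4$.

**Competing explanations.** Let $\theta=\min\{\frac12,\frac14\sqrt{R\log K/T}\}$. For $i\ge2$, raise the mean of arm $i$ to $1/2+\theta$, and let $L_i$ be the likelihood ratio for the constant algorithm. Its regret against $i$ is $(1-\varepsilon)\theta T\ge\theta T/2$. We have

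$$\bar{\mathbb E}L_iL_j=1\quad(i\ne j),\qquad\bar{\mathbb E}L_i^2=(1+4\theta^2\varepsilon)^T\le K.$$

Hence $\bar L=\frac1{K-1}\sum_{i\ge2}L_i$ has mean $1$ and variance at most $1$. It follows that

$$\bar{\mathbb E}[A\bar L]\ge\bar{\mathbb E}A-\tfrac12\bar{\mathbb E}|\bar L-1|\ge\tfrac14.$$

Averaging the audit inequality over $i$ gives $\frac14e^{\theta T/(2u)}\le e$. Thus $u\ge\theta T/5$. ∎

### B.3 Proof of Proposition 4.3

Use the algorithms and the law $\bar{\mathbb E}$ of Appendix B.2. It suffices to bound $\bar{\mathbb E}U$ from below, since this is an average over $b$.

Put $\theta=\sqrt{R/(80T)}$. Against the constant algorithm $p$, give arm 2 mean $1/2+\theta$ until the running likelihood ratio first exceeds $2$, and mean $1/2$ afterwards. All other arms have mean $1/2$.

The final ratio $L$ is at most $4$, and $\bar{\mathbb E}(L-1)^2\le e^{1/5}-1$. In the new environment, the probability that the ratio ever exceeds $2$ is

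$$\bar{\mathbb E}[L\mathbf 1\{L>2\}]\le2\,\bar{\mathbb E}(L-1)^2<\tfrac12.$$

The expected regret against arm 2 is therefore at least $\theta T/4$. Validity and nonnegativity of $U$ give $\theta T/4\le\bar{\mathbb E}[LU]\le4\,\bar{\mathbb E}U$. Hence $\bar{\mathbb E}U\ge\sqrt{RT}/150$. ∎

### B.4 Proof of Proposition 4.4

Simplified APS starts from the uniform distribution. It replaces the probability $p$ of the pulled arm by $\frac{1-e^{-\eta}}{1-e^{-\eta/p}}$ after reward $1$, and by $\frac{e^\eta-1}{e^{\eta/p}-1}$ after reward $0$.

Let $x$ be the probability of arm 1, and $x'$ its next value. By convexity of $\sinh$ on $[0,\infty)$,

$$\phi(v,x):=\frac{e^{vx}-1}{e^v-1}=e^{-v(1-x)/2}\,\frac{\sinh(vx/2)}{\sinh(v/2)}\le xe^{-v(1-x)/2}.$$

Substituting into the update gives three bounds.

- If arm 2 is pulled and pays $1$, then $x'=\phi(\frac\eta{1-x},x)\le xe^{-\eta/2}$.
- If arm 2 is pulled and pays $0$, then $x'=e^\eta\phi(\frac\eta{1-x},x)\le xe^{\eta/2}$.
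- If arm 1 is pulled and pays $0$, and $x\le1/2$, then $x'=\phi(\frac\eta x,x)\le xe^{-\eta/2}$.

Let the rewards be $(0,1)$ for the first $n$ rounds. Then $x\le1/(2T^2)$ surely. Afterwards let arm 1 always pay $1$, and let arm 2 pay $1,0,1,0,\dots$. The bound on $x$ persists until arm 1 is pulled, which happens with probability at most $1/(2T)$.

The first phase contributes at least $-n$ to the expected regret against arm 1. The second contributes at least $(1-\frac1{2T})\lfloor(T-n)/2\rfloor$. Their sum is at least $(T-3n)/2-2$. ∎

## Appendix C: Proof of Theorem 6.2

For two models put $\delta_a=\|M(a)-M'(a)\|_1$ and $\|M-M'\|=\sum_a\delta_a$. Since rewards are observed, $|f_M(a)-f_{M'}(a)|\le\delta_a$. The standard comparison of Hellinger and $\ell_1$ distances gives

$$\tfrac14\sum_ap(a)\delta_a^2\le D_p(M,M')\le\sum_ap(a)\delta_a.\tag{8}$$

Apply Lemma D.3 to the finitely many maps $M\mapsto M|_S$ and $M\mapsto(M|_S,f_M(\pi))$. We obtain a constant $H$ with two properties.

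- **(H1)** $|F_S^\pi(M)-F_S^\pi(M')|\le H\sum_{a\in S}\delta_a$.
- **(H2)** For each $M$, some $M'$ agrees with $M$ on $S$, satisfies $f_{M'}(\pi)=F_S^\pi(M)$, and has $\|M'-M\|\le H\big(F^\pi_S(M)-f_M(\pi)\big)$.

### C.1 Affine envelopes

Fix $R\ge1$, $\pi$ and $p$. Label the decisions so that $p(1)\ge\dots\ge p(K)$, and let $F_k=F^\pi_{\{1,\dots,k\}}$. Then $F_1(M)\ge\dots\ge F_K(M)=f_M(\pi)$.

Put $C_0=\max\{K,2H\}$, $t_k=\min\{1,C_0Rp(k)\}$ and $t_{K+1}=0$. Note that $t_1=1$ and $t_k\ge p(k)$. Define the affine function

$$\Lambda(M)=\sum_{k=1}^K(t_k-t_{k+1})F_k(M)-f_M(p).$$

We claim that for all $M$ and $w>0$,

$$\rho_w(\pi;p,M)-CR/w\le\Lambda(M)\le\rho_R(\pi;p,M).\tag{9}$$

**First inequality.** The weights $t_k-t_{k+1}$ are nonnegative and sum to $1$. By (H1),

$$\Delta(\pi;p,M')\le\Lambda(M')\le\Lambda(M)+(H+1)\sum_at_a\delta_a.$$

Subtract $wD_p(M,M')$, use (8), and maximize over each $\delta_a$. Since $t_a^2\le C_0Rp(a)$,

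$$\rho_w(\pi;p,M)\le\Lambda(M)+\sum_{a:\,p(a)>0}\frac{(H+1)^2t_a^2}{wp(a)}\le\Lambda(M)+\frac{CR}w.$$

**Second inequality.** Let $j$ be the last index with $t_j=1$, and put $v_k=F_{k-1}(M)-F_k(M)$. Start from $M^K=M$ and apply (H2) for $k=K,\dots,j+1$. This gives models $M^{k-1}$ that agree with $M$ on $\{1,\dots,k-1\}$ and satisfy

$$f_{M^{k-1}}(\pi)=F_{k-1}(M),\qquad\|M^{k-1}-M^k\|\le Hv_k.$$

Step $k$ changes only decisions of probability at most $p(k)$. Hence $M'=M^j$ satisfies $\sum_ap(a)\delta_a\le H\sum_{k>j}p(k)v_k$. By (8),

$$\rho_R(\pi;p,M)\ge F_j(M)-f_M(p)-(1+R)H\sum_{k>j}p(k)v_k\ge F_j(M)-f_M(p)-\sum_{k>j}t_kv_k=\Lambda(M).$$

This proves (9).

Since $\Lambda$ is affine, (9) gives $B_w(\sigma)\le I_R(\sigma)+CRT/w$ for every scenario. Thus $\omega(R)\le R+\sqrt{CRT}$ for all $R\ge1$. If $R_1\le T$, Theorem 3.1 gives $\mathsf{Price}(R)\le C\sqrt{R_1T}$. Otherwise the same bound follows from $\mathsf{Price}(R)\le T$. ∎

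### C.2 A non-affine envelope

Let $p$ have support $S$. Taking $M'$ to attain the envelope gives the lower bound below, and (H1) with (8) gives the upper bound:

$$F_S^a(M)-f_M(p)\le\rho_w(a;p,M)\le F_S^a(M)-f_M(p)+C_p/w.\tag{10}$$

Here $C_p$ depends only on $p$ and $\mathcal M$. When $S=\Pi$, the left side equals $\Delta(a;p,M)$.

**A scenario with a gap.** Suppose $F_S^\pi$ is not affine, so that $S\ne\Pi$. It is continuous and concave. Hence there are models $M^+,M^-$ with midpoint $\bar M$ such that

$$J:=F_S^\pi(\bar M)-\tfrac12\big(F_S^\pi(M^+)+F_S^\pi(M^-)\big)>0.$$

Let $\sigma_0$ take $p$ uniform on $S$ and $M$ uniform on $\{M^+,M^-\}$. Put $x(a)=\mathbb E_{\sigma_0}[F_S^a(M)-f_M(p)]\in[-1,1]$.

**Balancing its informed risk.** Choose $\pi'\ne\pi$. Take models $N$ and $N'$ in which $\pi$ and $\pi'$, respectively, beat every other decision by at least some $\zeta>0$. Choose full-support distributions $q,q'$ such that $\Delta(\pi;q,N)$ and $\Delta(\pi';q',N')$ lie in $(0,\zeta/4]$.

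Let $\sigma_+$ be the point mass at $(q,N)$, and let $\sigma_-$ be uniform on $\{(q,N),(q',N')\}$. Their regret vectors $y_\pm(a)=\mathbb E_{\sigma_\pm}\Delta(a;p,M)$ satisfy

$$y_+(\pi)>0,\qquad y_+(a)\le-\zeta/4\ \ (a\ne\pi),\qquad y_-(a)\le-\zeta/4\ \ (\text{all }a).$$

For a sufficiently small fixed $\beta>0$, consider

$$\beta x+(1-\beta)\big(ty_++(1-t)y_-\big),\qquad t\in[0,1].$$

Its coordinates other than $\pi$ are nonpositive for every $t$. Its $\pi$-coordinate is negative at $t=0$ and positive at $t=1$. Choose $t$ to make this coordinate zero, and let $\sigma$ be the corresponding mixture of $\sigma_0,\sigma_+,\sigma_-$.

The scenario $\sigma$ does not depend on $T$. The uniform distribution on $S$ differs from $q$ and $q'$, so its conditional mean model is still $\bar M$. By (10), for every $w>0$,

$$I_w(\sigma)\le CT/w,\qquad B_w(\sigma)\ge\beta JT.$$

Take $R'=C'\sqrt T\ge R_0$ large enough that $I_{R'}(\sigma)\le R'$. Lemma 5.3 now gives

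$$\beta JT\le11\,\mathsf{Price}(R)+5\sqrt T\qquad\text{for all }R\ge(7+\log4K)R'.$$

The condition $C\sqrt T\le R\le T$ forces $T\ge C^2$. For a large enough $C$ the term $5\sqrt T$ is absorbed, and $\mathsf{Price}(R)\ge cT$. ∎

## Appendix D: Technical background

**Lemma D.1 (Sion [14]).** Let $X,Y$ be convex subsets of topological vector spaces, with $Y$ compact. If $\psi(x,y)$ is convex and continuous in $x$, and concave and continuous in $y$, then $\inf_x\max_y\psi=\max_y\inf_x\psi$.

**Lemma D.2 (Ville's inequality).** A nonnegative supermartingale $(N_t)$ with $N_0=1$ satisfies $\mathbb P(\max_tN_t\ge e^x)\le e^{-x}$.

**Lemma D.3 (Hoffman [7]).** For a polytope $\mathcal M$ and a linear map $E$, there is $H<\infty$ with the following property. For all $M,N\in\mathcal M$, some $M'\in\mathcal M$ satisfies $EM'=EN$ and $\|M'-M\|\le H\|EM-EN\|_1$.

**Lemma D.4 (Existence of safe algorithms).** If rewards are observed, one may take $R_0=C\sqrt{KT\log K}$.

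*Proof.* We use Theorem 1 of Neu [11]. Over $n$ rounds, EXP3-IX with $\eta=2\gamma=\sqrt{2\log K/(Kn)}$ has realized regret at most

$$2\sqrt{2Kn\log K}+\big(\sqrt{2Kn/\log K}+1\big)\log(2/\delta)$$

with probability at least $1-\delta$. This holds for every $\delta\in(0,1)$ and every adaptive adversary with losses in $[0,1]$.

Apply this result after drawing a reward for every decision in each round. The difference between $\mathrm{Reg}(\pi)$ and the realized regret against $\pi$ is a martingale with increments bounded by $2$. With the Azuma–Hoeffding inequality, this gives

$$\mathbb P\big(\mathrm{Reg}(\pi)>C\sqrt{KT\log K}\,(1+x)\big)\le3e^{-x}\qquad(x\ge0)$$

for every horizon $n\le T$. Integrating this tail and applying (2) proves the claim. ∎
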